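\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\begin{center}
{\Large\bf Exact Joint Tails of Gaussian Spatial-Scale Mixtures\\[2mm] with Weibull-Tailed Local Shocks}
\vskip 5mm
Claude. Autonomous unpublished manuscript
\vskip 6mm
{\large\bf Abstract}
\end{center}

The SHOT model of Hazra, Huser and Bolin describes extremes over large domains by multiplying a Gaussian process with a random scale built from local shocks, whose tails are of Pareto type ($\beta=0$) or of Weibull type ($\beta>0$). Its pairwise tail dependence is known for $\beta=0$, while the joint tail decay rate for $\beta>0$ was left open. We derive a closed-form asymptotic equivalent of the pairwise joint exceedance probability that holds uniformly over $0\le\beta\le\beta_0$. At $\beta=0$ it reduces to the known tail-correlation formula. For $\beta>0$ it answers the open question: if $\rho$ is the Gaussian correlation, then $\bar\chi=2\{(1+\rho)/2\}^{\beta/(\beta+2)}-1$ for two sites that share a shock, and $\bar\chi=(1+\rho)^{\beta/(\beta+2)}-1$ for two sites that do not. For each $\beta>0$, we then obtain the exact joint tail, including its leading constant, at any number of sites and for unequal quantile levels. This result allows any nonsingular correlation matrix and any overlap between the shocks, and requires no genericity assumption.

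\vskip 4mm
\noindent{\bf Keywords:} Asymptotic independence; Coefficient of tail dependence; Hellinger affinity; Laplace method; Penultimate approximation; Spatial extremes.

\section{Introduction}\label{sec:intro}

Heavy rainfall and heatwaves do most damage when they strike many places together. The probability of such an event usually has to be extrapolated beyond the data, so it depends on the joint tail of the fitted model. To understand this extrapolation, one needs (i) the rate at which joint exceedance probabilities decay, preferably with the constant in front, and (ii) the same information for more than two sites. For two variables with distribution functions $F_1,F_2$, the standard summaries \citep{coles} are
\begin{equation}\label{eq:chi}
\chi=\lim_{u\to1}\chi_u,\qquad \bar\chi=\lim_{u\to1}\frac{2\log(1-u)}{\log\{(1-u)\chi_u\}}-1,
\end{equation}
where $\chi_u=\Pr\{X_1>F_1^{-1}(u)\mid X_2>F_2^{-1}(u)\}$. The pair is asymptotically dependent (AD) if $\chi>0$ and asymptotically independent (AI) if $\chi=0$. In the latter case the decay rate is measured by $\bar\chi$, or by the coefficient $\eta=(1+\bar\chi)/2$ of \citet{ledford}.

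Existing results on Gaussian scale mixtures fall into two groups. The first concerns a single random scale shared by all sites. The resulting vector is elliptical, and when its radius has a light tail, joint exceedances are governed by a quadratic program \citep{hashorva07,hashorva10}, as in the Gaussian case \citep{hashorvahusler}. For pairs of sites, \citet{hot} gave exact asymptotics under both Weibull-tailed and Pareto-tailed scales, and they proposed the ``HOT model'', in which a parameter $\beta\ge0$ separates AD ($\beta=0$) from AI ($\beta>0$). \citet{engelke} treat general bivariate constructions with one scale. A single scale is restrictive over a large region, because it ties together sites that are arbitrarily far apart.

The second group concerns scales that vary in space. \citet{shot} introduced the spatial HOT, or ``SHOT'', model, in which independent shocks act through compactly supported basis functions. Their main theoretical result (their Proposition~3) is a formula for $\chi$ when $\beta=0$. They also show that $\bar\chi\in\{0,1\}$ in that case, and they pose the computation of $\bar\chi$ for $\beta>0$ as an open question. When $\beta=0$, the model is a random linear map of independent Pareto variables, so its higher-order joint tails fall within the theory of \citet{das}. \citet{shi24} proposed a related model with stable shocks and obtained values of $\eta$, or bounds on it, for pairs of sites. \citet{shi26} studied the effect of a multiplicative nugget on several such models, including the SHOT model with $\beta=0$. These results all rest on regular variation. For $\beta>0$ the SHOT model is not regularly varying, and in general it is not elliptical, so neither group of results covers it.

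We here determine the joint tail of the SHOT model for $\beta>0$, and strengthen the result of \citet{shot} in three ways. (i) For two sites, we give an explicit formula for $\chi_u$ whose relative error tends to zero \emph{uniformly} over $\beta\in[0,\beta_0]$. Their formula for $\chi$ is the endpoint $\beta=0$, and ours describes the whole passage from AD to AI. To our knowledge, the uniformity is new even for the HOT model. (ii) We deduce $\bar\chi$ for every $\beta>0$, together with the leading constant of the joint tail. (iii) For every $\beta>0$, we obtain the exact joint tail at any number of sites and for unequal quantile levels. The quadratic program of the elliptical theory is replaced by a nonconvex program, which decides which shocks occur and which sites each of them serves.

We recall the model in \S\ref{sec:model}, state and interpret the results in \S\ref{sec:props}, and discuss their scope in \S\ref{sec:disc}. Complete proofs are in the Supplementary Material, which follows the references.

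\section{Modeling}\label{sec:model}

\subsection{SHOT model: a Gaussian process scaled by local shocks}

Fix sites $\bm s_1,\ldots,\bm s_d$ and nonnegative basis functions $B_1,\ldots,B_K$. We write $B_{ik}=B_k(\bm s_i)$ and assume that $\sum_kB_{ik}=1$ for each $i$. Let $\gamma>0$ and $\beta\ge0$. The shocks $R_1^*,\ldots,R_K^*$ of \citet{shot} are independent, with survival function $\exp\{-\gamma(r^\beta-1)/\beta\}$ for $r\ge1$, read as $r^{-\gamma}$ when $\beta=0$. Thus $E_k=\gamma(R_k^{*\beta}-1)/\beta$, read as $\gamma\log R_k^*$ when $\beta=0$, is standard exponential. In terms of these variables, the model at the chosen sites is
\begin{equation}\label{eq:model}
X_i=R_iZ_i,\qquad R_i=\begin{cases}(1+\beta L_i/\gamma)_+^{1/\beta},&\beta>0,\\ \exp(L_i/\gamma),&\beta=0,\end{cases}\qquad
L_i=\gamma\log\sum_{k=1}^K\big(B_{ik}e^{E_k}\big)^{1/\gamma},
\end{equation}
where $\bm Z\sim{\rm Normal}_d(\bm0,\Sigma)$ is independent of $\bm E=(E_1,\ldots,E_K)'$ and $\Sigma$ is a nonsingular correlation matrix. The positive part has no effect if $\gamma\ge1$; for $\gamma<1$ it ensures that $R_i$ is defined. The HOT model is the case $K=1$.

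We use no other property of the basis functions or of $\Sigma$. Since our results concern the copula, they also apply to the Gaussian Markov random field version of the model, with $\Sigma$ the correlation matrix of that field.

\subsection{Covers and joint exceedance probabilities}

Let $N_i=\{k:B_{ik}>0\}$ be the set of shocks that reach site $i$. A set $A\subset\{1,\ldots,K\}$ is a \emph{cover} if it meets every $N_i$. We denote by $m$ the smallest size of a cover, and by $\mathcal A$ the family of covers of that size. For two sites, $m=1$ if they share a basis function and $m=2$ otherwise.

For large $t$, let $x_i(t)>0$ be the quantile defined by $\Pr\{X_i>x_i(t)\}=e^{-t}$. We study
\[
p_\beta(t;\bm\omega)=\Pr\{X_i>x_i(\omega_it),\ i=1,\ldots,d\},\qquad\bm\omega\in(0,\infty)^d,
\]
where $\bm\omega$ lets the levels grow at different speeds, as in \citet{wadsworth}. We abbreviate $p_\beta(t;\bm1)$ to $p_\beta(t)$. For $d=2$ and $u=1-e^{-t}$, we have $\chi_u=e^tp_\beta(t)$. Throughout, $\gamma$, $\Sigma$ and $(B_{ik})$ are fixed, and
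\[
\alpha=\beta/(\beta+2).
\]

\section{Model properties}\label{sec:props}

\subsection{Nearly Pareto-tailed shocks}

We begin with values of $\beta$ that are at most of order $1/t$. This introduces a function needed for the main results. For $\nu>0$, let $W_i=(Z_i)_+^\nu/\E\{(Z_i)_+^\nu\}$ and
\begin{equation}\label{eq:Lambda}
\Lambda(\nu)=\sum_{A\in\mathcal A}\int_{(0,\infty)^A}\Pr\bigg[W_i\Big\{\sum_{k\in A}(B_{ik}/w_k)^{1/\gamma}\Big\}^\gamma>1,\ i=1,\ldots,d\bigg]\dd\bm w.
\end{equation}

\begin{prop}\label{prop:near}
The function $\Lambda$ is finite, positive and continuous. If $t\to\infty$ and $\beta=\beta(t)\ge0$ satisfies $\beta t\to b\in[0,\infty)$, then $p_\beta(t)\sim\Lambda(\gamma+b)e^{-mt}$. For $d=2$, write $\rho=\Sigma_{12}$. Then $\Lambda(\nu)=\E(W_1W_2)$ if $m=2$, while if $m=1$,
\begin{equation}\label{eq:student}
\Lambda(\nu)=\sum_{k\in N_1\cap N_2}\ \sum_{(i,j)\in\{(1,2),(2,1)\}}B_{ik}\,\bar T_{\nu+1}\left\{\sqrt{\nu+1}\,\frac{(B_{ik}/B_{jk})^{1/\nu}-\rho}{\sqrt{1-\rho^2}}\right\},
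\end{equation}
where $\bar T_{\nu+1}$ is the Student survival function with $\nu+1$ degrees of freedom.
\end{prop}

The proof is in \S\ref{sec:proofpairs} of the Supplementary Material. With $\nu=\gamma$, expression \eqref{eq:student} is the formula for $\chi$ of \citet{shot}. For general $d$, the case $\beta=0$ is a Breiman-type result of the kind proved by \citet{das}, and we claim no novelty for it. The new point is that a small positive $\beta$ acts by raising the degrees of freedom from $\gamma$ to $\gamma+\beta t$. This is a joint-tail analogue of the penultimate approximations of \citet{fisher}.

\subsection{Two sites: a formula that is uniform in $\beta$}

Let $d=2$ and $\rho=\Sigma_{12}\in(-1,1)$. Define
\begin{equation}\label{eq:kappa2}
\theta=\frac{m(1+\rho)}2,\qquad\kappa=m\theta^{-\alpha},\qquad\Delta=\kappa-m-m\log\frac\kappa m,\qquad\nu_t=\frac{2(\gamma+\beta t)}{\beta+2},
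\end{equation}
and
\[
D_\beta=(\beta+2)^{(\kappa-1)/2}\times\begin{cases}\kappa^{-1/2},&m=1,\\ \{2+\beta(1-\rho)\}^{-1/2},&m=2.\end{cases}
\]
As $\beta\downarrow0$ we have $D_\beta\to D_0=1$ and $\Delta=O(\beta^2)$, and we set $\Delta/\beta=0$ at $\beta=0$. Our first main result is the following.

\begin{thm}\label{thm:pairs}
Let $d=2$ and $\beta_0<\infty$. As $t\to\infty$, uniformly over $\beta\in[0,\beta_0]$,
\begin{equation}\label{eq:uniform}
p_\beta(t)=\{1+o(1)\}\,D_\beta\,\Lambda(\nu_t)\exp\{-mt-(t+\gamma/\beta)\Delta\}.
\end{equation}
\end{thm}

The proof is in \S\ref{sec:proofpairs}. At $\beta=0$, the theorem gives $\chi=\Lambda(\gamma)$ if $m=1$ and $\chi=0$ if $m=2$, which is Proposition~3 of \citet{shot}. It also shows how far their formula extends. If $m=1$, then $\Delta/\beta^2$ is bounded away from zero and infinity on $(0,\beta_0]$. Hence, when $\beta\in[0,\beta_0]$ varies with $t$, we have $\chi_u\sim\Lambda(\nu_t)$ if and only if $\beta^2t\to0$. The passage from AD to AI therefore has two stages. The coefficient $\chi_u$ starts to decrease when $t$ is of order $1/\beta$, but it keeps the Student form \eqref{eq:student} until $t$ is of order $1/\beta^2$.

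For fixed $\beta>0$, the formula simplifies. Let
\[
H=\sum_{k=1}^K(B_{1k}B_{2k})^{1/2}
\]
be the Hellinger affinity between the basis weights at the two sites.

\begin{cor}\label{cor:chibar}
Let $d=2$ and fix $\beta>0$. Then $\chi=0$ and
\[
\bar\chi=\begin{cases}2\{(1+\rho)/2\}^{\beta/(\beta+2)}-1,&\text{if the sites share a basis function},\\ (1+\rho)^{\beta/(\beta+2)}-1,&\text{otherwise.}\end{cases}
\]
More precisely, as $t\to\infty$,
\[
p_\beta(t)\sim(\beta+2)^{\kappa/2}e^{-\gamma(\kappa-m)/\beta}\,e^{-\kappa t}\times
\begin{cases}H\left\{\dfrac{1+\rho}{\pi(1-\rho)\beta\kappa\,t}\right\}^{1/2},&m=1,\\[4mm]
\left[\dfrac{1+\rho}{(\beta+2)\{2+\beta(1-\rho)\}}\right]^{1/2},&m=2.\end{cases}
\]
\end{cor}

This answers the question of \citet{shot}. For $K=1$, it agrees with Theorem~2 of \citet{hot}. Any overlap between the basis weights, however small, gives the same $\bar\chi$ as in the HOT model. The amount of overlap appears in the constant: the ratio of $\chi_u$ in the SHOT model to $\chi_u$ in the HOT model with the same $\beta,\gamma,\rho$ tends to $H$. When the overlap disappears, $\eta=1/\kappa$ is divided by $2^{2/(\beta+2)}$. In that case $0<\bar\chi<\rho$ whenever $\rho>0$. Distant sites thus retain residual dependence, unlike in the case $\beta=0$, but less of it than the Gaussian component alone.

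\subsection{Any number of sites: exact asymptotics for $\beta>0$}

With three or more sites, several combinations of shocks compete to produce a joint exceedance. Fix $\beta>0$ and $\bm\omega\in(0,\infty)^d$, and let $\kappa(\bm\omega)$ be the value of the program
\begin{equation}\label{eq:program}
\begin{split}
&\text{minimize}\quad I(\bm z,\bm\xi)=\alpha\,\bm z'\Sigma^{-1}\bm z+(1-\alpha)\sum_{k=1}^K\xi_k\quad\text{over }(\bm z,\bm\xi)\in[0,\infty)^{d+K},\\
&\text{subject to}\quad z_i^{2\alpha}\max_{k\in N_i}\xi_k^{1-\alpha}\ge\omega_i,\qquad i=1,\ldots,d.
\end{split}
\end{equation}
Here $\bm z$ and $\bm\xi$ are the rescaled sizes of $\bm Z$ and $\bm E$. Variational descriptions of decay rates are familiar from the theory of limit sets \citep{nolde}. Going beyond the rate requires more, because \eqref{eq:program} is in general neither convex nor smooth.

To a minimizer $(\bm z,\bm\xi)$ we attach the vector $\bm\mu=\Sigma^{-1}\bm z$ and the following sets: the active shocks $A=\{k:\xi_k>0\}$; the essential sites $J=\{i:\mu_i\ne0\}$; the set $\mathcal T$ of sites whose constraint is an equality; and, for each $i$, the set $N_i^*\subset A$ of indices $k\in N_i$ at which $\xi_k$ is largest.

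\begin{prop}\label{prop:structure}
Program \eqref{eq:program} has a finite, nonempty set $\mathcal M$ of minimizers, and distinct minimizers have distinct vectors $\bm\xi$. At each minimizer, $\bm\mu\ge\bm0$ and $J\subset\mathcal T$. For $i\in J$, the set $N_i^*$ has a single element $k(i)$, and the weights $\lambda_i=z_i\mu_i/\xi_{k(i)}$ satisfy
\begin{equation}\label{eq:balance}
\sum_{i\in J:\,k(i)=k}\lambda_i=1,\qquad k\in A.
\end{equation}
In particular, $q=|J|-|A|\ge0$.
\end{prop}

The proof is in \S\ref{sec:proofmany}. The proposition shows that two shocks never tie for the maximum at an essential site. This is what allows an exact result without genericity assumptions.

Let $\varphi_J$ be the density of $\bm Z_J$. For $\bm v\in\R^A$ and $i\in\mathcal T$, put $g_i(\bm v)=-z_i\max_{k\in N_i^*}v_k$, and define
\[
Q=\int_{\R^A}e^{-(\beta+1)\sum_{k\in A}\xi_kv_k^2/2}\,\varphi_J\{\bm g_J(\bm v)\}\Pr\{Z_i>g_i(\bm v),\ i\in\mathcal T\setminus J\mid\bm Z_J=\bm g_J(\bm v)\}\dd\bm v.
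\]
Then $0<Q<\infty$. With $\tau=\gamma/\beta-\frac12\log(\beta+2)$, let
\begin{equation}\label{eq:const}
C(\bm z,\bm\xi)=Q\,\exp\bigg(\frac{\gamma|A|}\beta-\tau\sum_{i\in J}\frac{z_i\mu_i}{\omega_i}\bigg)\prod_{k\in A}\xi_k\ \prod_{i\in J}\frac{B_{ik(i)}^{\lambda_i}}{\mu_i}.
\end{equation}
Our second main result is the following.

\begin{thm}\label{thm:many}
For every $d\ge1$, $\beta>0$ and $\bm\omega\in(0,\infty)^d$,
\[
p_\beta(t;\bm\omega)\sim C_*\,(2\alpha t)^{-q_*/2}\,e^{-\kappa(\bm\omega)t},\qquad t\to\infty,
\]
where $q_*$ is the least value of $q$ on $\mathcal M$, and $C_*$ is the sum of $C(\bm z,\bm\xi)$ over the minimizers with $q=q_*$. Conditionally on the joint exceedance, $\bm E/\{(1-\alpha)t\}$ converges in distribution to the law that puts mass $C(\bm z,\bm\xi)/C_*$ on the vector $\bm\xi$ of each such minimizer.
\end{thm}

The proof is in \S\ref{sec:proofmany}. When $\mathcal T=J$, the integral $Q$ is Gaussian and equals
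\[
Q=(2\pi)^{-q/2}\big[\det\Sigma_{JJ}\,\det\{(\beta+1)\,{\rm diag}(\bm\xi_A)+V'\Sigma_{JJ}^{-1}V\}\big]^{-1/2},
\]
where $V$ is the $J\times A$ matrix with entries $V_{ik}=z_i\mathbb I\{k(i)=k\}$. The exponents $\kappa(\bm\omega)$ and $q_*$ depend on the basis functions only through their supports, and they do not depend on $\gamma$. The values of the basis functions enter only through the weighted geometric means in \eqref{eq:const}, which generalize the terms of $H$.

We illustrate the result with $\bm\omega=\bm1$. For the HOT model, the weighted arithmetic--geometric mean inequality turns \eqref{eq:program} into $\kappa_{\rm HOT}=(\min_{\bm z\ge\bm1}\bm z'\Sigma^{-1}\bm z)^\alpha$, in line with the elliptical theory \citep{hashorva10}. In general,
\[
\kappa_{\rm HOT}\le\kappa(\bm1)\le m^{1-\alpha}\kappa_{\rm HOT}.
\]
The lower bound follows on replacing $\bm\xi$ by its largest entry, and it is strict if $m\ge2$. The upper bound follows on using equal shocks on a smallest cover. By Corollary~\ref{cor:chibar}, the upper bound is always attained for two sites. This fails for three sites, as the case $\Sigma=I_d$ shows. There, the sites served by different shocks can be optimized separately, so that
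\begin{equation}\label{eq:indep}
\kappa(\bm1)=\min_\sigma\sum_{k=1}^K|\sigma^{-1}(k)|^\alpha,
\end{equation}
where $\sigma$ ranges over the maps with $\sigma(i)\in N_i$ for all $i$. If $N_1=\{1\}$, $N_2=\{1,2\}$ and $N_3=\{2\}$, then $\kappa(\bm1)=1+2^\alpha<2^{1-\alpha}3^\alpha$. There are two minimizers, in each of which one shock exceeds the other and serves the middle site. Here $q_*=1$, and $C_*$ is proportional to $B_{21}^{1/2}+B_{22}^{1/2}$.

The most likely scenario need not use the fewest shocks, in contrast with the Pareto case. Take $\Sigma=I_d$ with $d=2j$. Let one basis function cover the first $j$ sites, a second cover the last $j$, and a third cover all sites except the first and the last. Then $m=2$, and using two shocks costs $2j^\alpha$ in \eqref{eq:indep}. Using three costs at most $2+(2j-2)^\alpha$, which is smaller for large $j$, whatever the value of $\beta>0$.

\section{Discussion}\label{sec:disc}

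We have determined the joint upper tail of the SHOT model with Weibull-tailed shocks, up to a factor tending to one, at any finite set of sites. For pairs of sites, one formula covers the Weibull and Pareto cases and the transition between them.

The results bear on inference. Proposition~\ref{prop:near} suggests that, for small $\beta$, pairwise exceedance frequencies at a single level mainly inform about $\gamma+\beta t$, so that several levels are needed to separate the two parameters from such frequencies. Corollary~\ref{cor:chibar} shows that $\bar\chi$ jumps where two sites stop sharing a basis function. For continuous basis functions, the constant $H$ tends to zero there, so $\bar\chi$ alone may be a poor guide to joint risk near that boundary.

A simple closed form for $\kappa(\bm\omega)$ should not be expected for arbitrary supports. If each basis function covers exactly three sites, then \eqref{eq:indep} equals $3^{\alpha-1}d$ precisely when some of the supports partition the sites, and deciding this is the NP-complete problem of exact cover by $3$-sets \citep{garey}.

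Some questions remain. We give no rates of convergence, and we keep the sites and the basis fixed. For $d\ge3$, we treat fixed $\beta$ and $\beta=O(1/t)$, but not the intermediate range in which $\beta\to0$ and $\beta t\to\infty$. A formula uniform in $\beta$ would have to follow the changes in the sets $A$ and $J$ as $\beta$ varies.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Inequalities between vectors are componentwise. The proofs build on two known techniques: the Laplace method for products of Weibull-tailed variables \citep{arendarczyk}, and the expansion of a Gaussian orthant probability in its essential coordinates \citep{hashorvahusler}. We derive the versions that we need.

\section{Tails of the latent vector $\bm L$}

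The law of $\bm L=(L_1,\ldots,L_d)'$ does not depend on $\beta$. By \eqref{eq:model}, there is a constant $c_0$ such that
\begin{equation}\label{eq:c0}
\Big|L_i-\max_{k\in N_i}E_k\Big|\le c_0,\qquad i=1,\ldots,d.
\end{equation}
For $A\in\mathcal A$ and $\bm v\in\R^A$, let $L_i^A(\bm v)=\gamma\log\sum_{k\in A}(B_{ik}e^{v_k})^{1/\gamma}$. Define
\[
\Psi(\bm y)=\sum_{A\in\mathcal A}\int_{\R^A}\mathbb I\{\bm L^A(\bm v)>\bm y\}\,e^{-\sum_{k\in A}v_k}\dd\bm v,\qquad\bm y\in\R^d,
\]
and set $\Psi(\bm y)=0$ if some $y_i=+\infty$. Since $\bm L^A(\bm v+c\bm1)=\bm L^A(\bm v)+c\bm1$, we have
\begin{equation}\label{eq:homog}
\Psi(\bm y+c\bm1)=e^{-mc}\Psi(\bm y).
\end{equation}
Direct integration gives $\Psi(y)=e^{-y}$ for $d=1$. For $d=2$ it gives
\begin{equation}\label{eq:Psi2}
\Psi(\bm y)=\sum_k\min(B_{1k}e^{-y_1},B_{2k}e^{-y_2})\quad(m=1),\qquad\Psi(\bm y)=e^{-y_1-y_2}\quad(m=2).
\end{equation}

\begin{lem}\label{lem:L}
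{\rm(a)} There is $c_1<\infty$ such that $\Pr(\bm L>\bm y)$ and $\Psi(\bm y)$ are both at most $c_1\exp(-m\min_iy_i)$ for all $\bm y\in\R^d$. The function $\Psi$ is positive and continuous on $\R^d$.

{\rm(b)} If $\ell\to\infty$ and $\bm y_\ell\to\bm y\in\R^d$, then $e^{m\ell}\Pr(\bm L>\ell\bm1+\bm y_\ell)\to\Psi(\bm y)$.

{\rm(c)} If $d\le2$, then $\Pr(\bm L>\bm y)/\Psi(\bm y)\to1$ as $\min_iy_i\to\infty$.
\end{lem}

\begin{proof}
If $\bm L>\bm y$, then $\{k:E_k>\min_iy_i-c_0\}$ is a cover by \eqref{eq:c0}, so it has at least $m$ elements. Since $\Pr(E_k>a)\le e^{-a}$ for every real $a$, a union bound gives the bound on $\Pr(\bm L>\bm y)$ in (a).

For (b), choose $\delta\in(m/(m+1),1)$ and let $A_\ell=\{k:E_k>\delta\ell\}$. Then $\Pr(|A_\ell|>m)=o(e^{-m\ell})$. For large $\ell$, the event $\bm L>\ell\bm1+\bm y_\ell$ forces $A_\ell$ to be a cover. It thus suffices to consider its intersection with $\{A_\ell=A\}$ for each $A\in\mathcal A$. Substitute $E_k=\ell+v_k$ for $k\in A$, which gives the density $e^{-m\ell}e^{-\sum_{k\in A}v_k}$. By minimality of $A$, each $k\in A$ is the only element of $A$ in some $N_i$. Hence, by \eqref{eq:c0}, all the $v_k$ are bounded below on the intersection, uniformly in large $\ell$. For fixed $\bm v$ and $(E_k)_{k\notin A}$, we have $A_\ell=A$ eventually, and $\bm L-\ell\bm1\to\bm L^A(\bm v)$. The set $\{\bm v:L_i^A(\bm v)=y_i\}$ meets each line of direction $\bm1$ once, so it has measure zero. Dominated convergence proves (b).

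The bound on $\Psi$ in (a) now follows by passing to the limit. Positivity is clear, and continuity follows from monotonicity and \eqref{eq:homog}.

For $d=1$, part (c) follows from (b). For $d=m=2$, it follows because $L_1$ and $L_2$ are independent. Let $d=2$ and $m=1$, and write $y_\wedge\le y_\vee$ for the ordered coordinates of $\bm y$. By \eqref{eq:Psi2}, $\Psi(\bm y)\ge ce^{-y_\vee}$ for some $c>0$. The events $\{B_{ik}e^{E_k}>e^{y_i},\ i=1,2\}$, $k=1,\ldots,K$, are independent, and each implies $\bm L>\bm y$. For $y_\wedge\ge0$ their probabilities sum to $\Psi(\bm y)$, which tends to zero. Thus $\Pr(\bm L>\bm y)\ge\{1-o(1)\}\Psi(\bm y)$.

Conversely, if $\bm L>\bm y$, then the largest shock $E_j$ exceeds $y_\vee-c_0$. The probability that this happens while another shock exceeds $y_\wedge/2$ is $O(e^{-y_\vee-y_\wedge/2})=o\{\Psi(\bm y)\}$. If no other shock exceeds $y_\wedge/2$, then \eqref{eq:model} gives
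\[
B_{ij}e^{E_j}>\big(1-Ke^{-y_\wedge/(2\gamma)}\big)^\gamma e^{y_i},\qquad i=1,2,
\]
for large $y_\wedge$. Summing the probability of this event over $j$ gives $\{1+o(1)\}\Psi(\bm y)$.
\end{proof}

\section{Exceedances of a common threshold}

We parametrize thresholds so that $\beta=0$ and $\beta>0$ can be treated together. For $\ell\ge0$, let
\[
\nu=\gamma+\beta\ell,\qquad x(\ell)=\sqrt\nu\,(1+\beta\ell/\gamma)^{1/\beta},\qquad h_\beta(z)=(z^{-\beta}-1)/\beta\quad(z>0).
\]
At $\beta=0$ these are read as $x(\ell)=\sqrt\gamma\,e^{\ell/\gamma}$ and $h_0(z)=-\log z$. Set $h_\beta(z)=+\infty$ for $z\le0$, and let $h_\beta$ act on vectors componentwise. On $z>0$, the function $h_\beta(z)$ is convex in $z$, smooth in $(\beta,z)$, and at least $h_0(z)$. Rearranging \eqref{eq:model} gives
\begin{equation}\label{eq:event}
X_i>x(\ell)\quad\Longleftrightarrow\quad L_i>\ell+\nu h_\beta(Z_i/\sqrt\nu).
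\end{equation}
Define
\[
\Pi(\ell)=\Pr\{\bm X>x(\ell)\bm1\},\qquad\Upsilon(\beta,\nu)=\E\,\Psi\{\nu h_\beta(\bm Z/\sqrt\nu)\},\qquad M(\nu)=\E\{(Z_1/\sqrt\nu)_+^\nu\}.
\]
The substitution $w_k=e^{-v_k}$ in \eqref{eq:Lambda}, followed by \eqref{eq:homog}, shows that
\begin{equation}\label{eq:LamUps}
\Lambda(\nu)=\E\,\Psi(-\log W_1,\ldots,-\log W_d)=\Upsilon(0,\nu)/M(\nu)^m.
\end{equation}
For $d=1$, we have $\Upsilon(0,\nu)=M(\nu)$. For $d=2$, recall \eqref{eq:kappa2} and put
\[
a_1(\beta,\nu)=\frac{2H\theta^{(1+\alpha)/2}}{\{\pi(1-\rho)(\beta+2)\nu\}^{1/2}},\qquad
a_2(\beta,\nu)=\left[\frac{1+\rho}{(\beta+2)\{2+\beta(1-\rho)\}}\right]^{1/2}.
\]
At $\beta=0$, the ratio $(\kappa-m)/\beta$ stands for its limit $-(m/2)\log\theta$. In the next two lemmas, limits are taken along sequences on which $\beta$ may vary in $[0,\beta_0]$.

\begin{lem}\label{lem:common}
{\rm(a)} If $\ell\to\infty$ and $\nu=\gamma+\beta\ell\to\nu_*<\infty$, then $e^{m\ell}\Pi(\ell)\to\Upsilon(0,\nu_*)$.

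{\rm(b)} Let $d\le2$. If $\nu\to\infty$, then
\begin{equation}\label{eq:laplace}
\Upsilon(\beta,\nu)\sim\begin{cases}(\beta+2)^{-1/2}e^{-\nu/2},&d=1,\\ a_m(\beta,\nu)\exp[-\nu\{\kappa/2+(\kappa-m)/\beta\}],&d=2.\end{cases}
\end{equation}
If moreover $\nu=\gamma+\beta\ell$, then $e^{m\ell}\Pi(\ell)\sim\Upsilon(\beta,\nu)$.
\end{lem}

\begin{proof}
In (a), necessarily $\beta\to0$. Condition on $\bm Z$ and apply \eqref{eq:event} and Lemma~\ref{lem:L}(b). By Lemma~\ref{lem:L}(a) and $h_\beta\ge h_0$, the conditional probability times $e^{m\ell}$ is at most $c_1\max_i(Z_i/\sqrt\nu)_+^{m\nu}$. Since $\nu$ stays in a compact subset of $(0,\infty)$, dominated convergence applies.

In (b), we may pass to a subsequence on which $\beta$ converges. Write $\Upsilon(\beta,\nu)$ and $e^{m\ell}\Pi(\ell)$ as integrals over $\bm z=\bm Z/\sqrt\nu\in(0,\infty)^d$, and let
\[
F(\bm z)=\tfrac12\bm z'\Sigma^{-1}\bm z+\frac md\sum_{i=1}^dh_\beta(z_i).
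\]
Both $\Psi(\bm y)$ and $\Pr(\bm L>\bm y)$ are $O[\exp\{-(m/d)\sum_iy_i\}]$ on $\R^d$. For $\Psi$ this follows from \eqref{eq:Psi2}. For the probability, apply the one-site case of Lemma~\ref{lem:L}(a) to the largest coordinate if $m=1$, and use independence if $m=2$. Both integrands are therefore $O(\nu^{d/2}e^{-\nu F(\bm z)})$.

The gradient of $F$ vanishes at $z_*\bm1$, where $z_*=1$ if $d=1$ and $z_*=\theta^{1/(\beta+2)}$ if $d=2$. Let $F_*=F(z_*\bm1)$. For $d=1$, we have $F_*=1/2$ and $F''(1)=\beta+2$. For $d=2$,
\[
F_*=\frac\kappa2+\frac{\kappa-m}\beta,\qquad\nabla^2F(z_*\bm1)=\Sigma^{-1}+\frac{\beta+1}{1+\rho}I_2.
\]
This Hessian has eigenvalue $(\beta+2)/(1+\rho)$ along $(1,1)'$ and eigenvalue $\{2+\beta(1-\rho)\}/(1-\rho^2)$ along $(1,-1)'$. Since $h_\beta$ is convex and the eigenvalues of $\Sigma^{-1}$ exceed $1/2$,
\begin{equation}\label{eq:strong}
F(\bm z)\ge F_*+\|\bm z-z_*\bm1\|^2/4.
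\end{equation}
Thus the region outside the ball $\|\bm z-z_*\bm1\|\le z_*/2$ contributes $O(e^{-\nu F_*-c\nu})$ to each integral, for some $c>0$. This is negligible compared with the right-hand side of \eqref{eq:laplace}. If $\nu=\gamma+\beta\ell$, then $\ell\to\infty$, and $\ell+\nu h_\beta(z_i)=\ell z_i^{-\beta}+\gamma h_\beta(z_i)\to\infty$ uniformly on the ball. By Lemma~\ref{lem:L}(c) and \eqref{eq:homog}, the ratio of the two integrands then tends to one uniformly there. It remains to evaluate the contribution of the ball to $\Upsilon$.

If $m=d$, the integrand is $(\nu/2\pi)^{d/2}(\det\Sigma)^{-1/2}e^{-\nu F(\bm z)}$. Substitute $\bm z=z_*\bm1+\bm v/\sqrt\nu$. By Taylor's formula and dominated convergence, with \eqref{eq:strong} as the bound, the integral is equivalent to $\{\det\Sigma\,\det\nabla^2F(z_*\bm1)\}^{-1/2}e^{-\nu F_*}$. This is \eqref{eq:laplace}.

If $d=2$ and $m=1$, use $\min(a,a')=(aa')^{1/2}\exp\{-|\log(a/a')|/2\}$ to write the integrand as
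\[
\frac{\nu e^{-\nu F(\bm z)}}{2\pi\sqrt{1-\rho^2}}\sum_{k\in N_1\cap N_2}(B_{1k}B_{2k})^{1/2}\exp\left[-\frac12\Big|\nu\{h_\beta(z_1)-h_\beta(z_2)\}-\log\frac{B_{1k}}{B_{2k}}\Big|\right].
\]
Substitute $z_1=z_*+v/\sqrt\nu$ and $z_2=z_1+w/\nu$, with Jacobian $\nu^{-3/2}$. For fixed $(v,w)$,
\[
\nu\{F(\bm z)-F_*\}=\frac{\beta+2}{1+\rho}\,v^2+o(1),\qquad\nu\{h_\beta(z_1)-h_\beta(z_2)\}=z_*^{-\beta-1}w+o(1).
\]
On the ball, $|h_\beta'|$ is bounded away from zero. Together with \eqref{eq:strong}, this gives a dominating function proportional to $\exp(-v^2/4-c|w|)$. The limiting integrals over $v$ and $w$ are $\{\pi(1+\rho)/(\beta+2)\}^{1/2}$ and $4z_*^{\beta+1}=4\theta^{(1+\alpha)/2}$, respectively, for every $k$. Collecting the factors gives $a_1(\beta,\nu)e^{-\nu F_*}$.
\end{proof}

The next lemma converts common thresholds into marginal quantiles.

\begin{lem}\label{lem:quant}
Let $t\to\infty$. Eventually $x_i(t)=x(\ell_i)$ for a unique $\ell_i$, and $\ell_i\to\infty$. Put $\nu_i=\gamma+\beta\ell_i$.

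{\rm(a)} If $\beta t\to b<\infty$, then $\nu_i\to\gamma+b$ and $\ell_i=t+\log M(\gamma+b)+o(1)$.

{\rm(b)} If $\beta t\to\infty$, then $\nu_i\sim2(\gamma+\beta t)/(\beta+2)$ and $\ell_i+\nu_i/2=t-\frac12\log(\beta+2)+o(1)$.
\end{lem}

\begin{proof}
The function $\ell\mapsto\Pr\{X_i>x(\ell)\}$ is continuous and strictly decreases to zero. By \eqref{eq:event}, it is at least $\Pr(L_i>\ell)\Pr\{Z_i>(\gamma+\beta_0\ell)^{1/2}\}$, which is positive and does not depend on $\beta$. This proves the first assertion.

Take any subsequence on which $\nu_i\to\nu_*\in[\gamma,\infty]$, and apply Lemma~\ref{lem:common} to site $i$ alone. If $\nu_*<\infty$, we get $t=\ell_i-\log M(\nu_*)+o(1)$. In this case $\beta\to0$, so $\beta t\to\nu_*-\gamma$. If $\nu_*=\infty$, we get $t=\ell_i+\nu_i/2+\frac12\log(\beta+2)+o(1)$. Multiplying by $\beta$ gives $\gamma+\beta t=\nu_i(\beta+2)/2+O(1)$, so $\beta t\to\infty$. The limit of $\beta t$ therefore determines $\nu_*$, and both statements follow.
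\end{proof}

\section{Proofs of Proposition~\ref{prop:near}, Theorem~\ref{thm:pairs} and Corollary~\ref{cor:chibar}}\label{sec:proofpairs}

With $\ell_i$ as in Lemma~\ref{lem:quant}, monotonicity gives
\begin{equation}\label{eq:sandwich}
\Pi(\max_i\ell_i)\le p_\beta(t)\le\Pi(\min_i\ell_i),
\end{equation}
and both $\max_i\ell_i$ and $\min_i\ell_i$ satisfy the expansions of that lemma.

\begin{proof}[Proof of Proposition~\ref{prop:near}]
By Lemma~\ref{lem:L}(a), the variable inside the first expectation in \eqref{eq:LamUps} is continuous in $\nu$, positive when $\bm Z>\bm0$, and at most $c_1\max_iW_i^m$. Hence $\Lambda$ is finite, positive and continuous. By Lemmas~\ref{lem:common}(a) and~\ref{lem:quant}(a), both bounds in \eqref{eq:sandwich} are equivalent to
\[
e^{-mt}M(\gamma+b)^{-m}\Upsilon(0,\gamma+b)=e^{-mt}\Lambda(\gamma+b).
\]

For $d=2$, equations \eqref{eq:Psi2} and \eqref{eq:LamUps} give $\Lambda(\nu)=\E(W_1W_2)$ if $m=2$, and $\Lambda(\nu)=\sum_k\E\min(B_{1k}W_1,B_{2k}W_2)$ if $m=1$. In the latter case, write $Z_2=\rho Z_1+(1-\rho^2)^{1/2}Z_0$, with $Z_0$ standard normal and independent of $Z_1$. Under the probability measure with density $W_1$, the variable $Z_1$ is positive and $Z_1^2$ is chi-squared with $\nu+1$ degrees of freedom. Thus $\sqrt{\nu+1}\,Z_0/Z_1$ has the corresponding Student law. For $k\in N_1\cap N_2$ and $Z_1>0$, the inequality $B_{1k}W_1<B_{2k}W_2$ means that $Z_2/Z_1>(B_{1k}/B_{2k})^{1/\nu}$. Hence $\E\{B_{1k}W_1\mathbb I(B_{1k}W_1<B_{2k}W_2)\}$ is the term $(i,j)=(1,2)$ in \eqref{eq:student}. The other term follows by symmetry.
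\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs} and Corollary~\ref{cor:chibar}]
It suffices to prove \eqref{eq:uniform} along every sequence with $t\to\infty$, $\beta\in[0,\beta_0]$ and $\beta t\to b\in[0,\infty]$.

If $b<\infty$, then $\beta\to0$, $D_\beta\to1$ and $\nu_t\to\gamma+b$. Also $(t+\gamma/\beta)\Delta=O(\beta^2t+\beta)\to0$. So \eqref{eq:uniform} follows from Proposition~\ref{prop:near}.

Let $b=\infty$, so that eventually $\beta>0$. For $\nu=\gamma+\beta\ell$, we have the identity
\[
m\ell+\nu\Big(\frac\kappa2+\frac{\kappa-m}\beta\Big)=\kappa\Big(\ell+\frac\nu2\Big)+\frac{\gamma(\kappa-m)}\beta.
\]
Combining it with \eqref{eq:sandwich} and Lemmas~\ref{lem:common}(b) and~\ref{lem:quant}(b) gives
\begin{equation}\label{eq:far}
p_\beta(t)\sim a_m(\beta,\nu_t)\,(\beta+2)^{\kappa/2}\exp\{-\kappa t-\gamma(\kappa-m)/\beta\}.
\end{equation}
Next, apply \eqref{eq:laplace} with $\beta=0$ to the numerator and denominator in \eqref{eq:LamUps}. This gives $\Lambda(\nu)\sim2^{m/2}a_m(0,\nu)\theta^{m\nu/2}$ as $\nu\to\infty$. Since $\nu_t=2\alpha(t+\gamma/\beta)$ and $\theta^\alpha=m/\kappa$, we obtain
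\[
\Lambda(\nu_t)\exp\{-mt-(t+\gamma/\beta)\Delta\}\sim2^{m/2}a_m(0,\nu_t)\exp\{-\kappa t-\gamma(\kappa-m)/\beta\}.
\]
For both values of $m$, the definitions give $a_m(\beta,\nu)(\beta+2)^{\kappa/2}=D_\beta\,2^{m/2}a_m(0,\nu)$. Comparison with \eqref{eq:far} proves the theorem.

For fixed $\beta>0$, insert $(\beta+2)\nu_t\sim2\beta t$ in \eqref{eq:far}. When $m=1$, use also $\theta^{1+\alpha}=(1+\rho)/(2\kappa)$. This gives the equivalent in Corollary~\ref{cor:chibar}. Since $\kappa>1$, it follows from \eqref{eq:chi} that $\chi=0$ and $\bar\chi=2/\kappa-1$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:structure} and Theorem~\ref{thm:many}}\label{sec:proofmany}

In this section $\beta>0$ is fixed. We use the identities $(1-\alpha)\beta=2\alpha$ and $1/(2\alpha)=1/2+1/\beta$.

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
The feasible set is closed and nonempty, and $I$ has compact sublevel sets in $[0,\infty)^{d+K}$, so minimizers exist. Let $f_i(z)=\omega_i^{1/(1-\alpha)}z^{-\beta}$. The feasible set is the union, over the maps $\sigma$ with $\sigma(i)\in N_i$ for all $i$, of the convex sets
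\[
\mathcal F_\sigma=\{(\bm z,\bm\xi):\bm z>\bm0,\ \bm\xi\ge\bm0,\ f_i(z_i)\le\xi_{\sigma(i)}\text{ for all }i\}.
\]
Two minimizers in the same $\mathcal F_\sigma$ have the same $\bm z$, since $I$ is strictly convex in $\bm z$ and linear in $\bm\xi$. They then have the same $\bm\xi$, namely $\xi_k=\max\{f_i(z_i):\sigma(i)=k\}$, where an empty maximum is zero. Thus $\mathcal M$ is finite. For fixed $\bm\xi$ the feasible $\bm z$ form a convex set, so $\bm\xi$ determines the minimizer.

Fix a minimizer, and choose any $\sigma$ with $\sigma(i)\in N_i^*$ for all $i$. The minimizer solves the smooth convex problem of minimizing $I$ over $\mathcal F_\sigma$, which satisfies Slater's condition. Write the Karush--Kuhn--Tucker multiplier of the $i$th constraint as $(1-\alpha)\lambda_i$. Then $\lambda_i\ge0$, $\lambda_i=0$ for $i\notin\mathcal T$, and stationarity in $z_i$ and in $\xi_k$ gives
\begin{equation}\label{eq:kkt}
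z_i\mu_i=\lambda_if_i(z_i)\quad(i=1,\ldots,d),\qquad\sum_{i:\,\sigma(i)=k}\lambda_i=1\quad(k\in A).
\end{equation}
The first equation shows that $\bm\mu\ge\bm0$, that $J=\{i:\lambda_i>0\}\subset\mathcal T$, and that the $\lambda_i$ do not depend on the choice of $\sigma$. Suppose that $i\in J$ and that $N_i^*$ contains two distinct elements $k,k'$. Changing $\sigma(i)$ from $k$ to $k'$ lowers the sum for $k$ in \eqref{eq:kkt} by $\lambda_i>0$. This is impossible, since that sum equals one for both choices. Hence $N_i^*=\{k(i)\}$. Finally, $f_i(z_i)=\xi_{k(i)}$ for $i\in J$, so \eqref{eq:kkt} gives \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $\mathcal E_t$ be the joint exceedance event, and put $n=2\alpha t$,
\[
\hat{\bm Z}=\bm Z/\sqrt n,\qquad\hat{\bm E}=\beta\bm E/n=\bm E/\{(1-\alpha)t\}.
\]
Write $x_i(\omega_it)=x(\ell_i)$ and $\nu_i=\gamma+\beta\ell_i$. Since $\ell_i+\nu_i/2=\nu_i/(2\alpha)-\gamma/\beta$, Lemma~\ref{lem:quant}(b) gives
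\begin{equation}\label{eq:nui}
\nu_i/n=\omega_i+\{\tau+o(1)\}/t.
\end{equation}
By \eqref{eq:event}, we have $\mathcal E_t=\{\bm Z>\bm\zeta\}$, where
\begin{equation}\label{eq:zeta}
\zeta_i=\sqrt n\,(\nu_i/n)^{1/(2\alpha)}\{(\gamma+\beta L_i)_+/n\}^{-1/\beta}\in(0,\infty].
\end{equation}

\emph{Step 1: localization.} For each minimizer, let $U_{\bm\xi}=\{\bm\xi'\ge\bm0:\|\bm\xi'-\bm\xi\|_\infty<\epsilon\}$. Take $\epsilon>0$ so small that these sets are disjoint and that, at each minimizer, distinct values among $0,\xi_1,\ldots,\xi_K$ differ by more than $3\epsilon$. Let $U$ be the union of the $U_{\bm\xi}$. For $\delta>0$, let $\mathcal F^\delta$ be the set of $(\bm z,\bm\xi)\ge\bm0$ such that
\[
z_i^{2\alpha}\Big(\delta+\max_{k\in N_i}\xi_k\Big)^{1-\alpha}\ge\omega_i-\delta,\qquad i=1,\ldots,d.
\]
There is $\delta>0$ such that $I\ge\kappa(\bm\omega)+\delta$ at all points of $\mathcal F^\delta$ with $\bm\xi\notin U$. Otherwise, letting $\delta\downarrow0$ and using the compactness of sublevel sets, we would find a minimizer of \eqref{eq:program} with $\bm\xi\notin U$.

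By \eqref{eq:c0}, \eqref{eq:nui} and \eqref{eq:zeta}, the event $\mathcal E_t$ implies $(\hat{\bm Z},\hat{\bm E})\in\mathcal F^\delta$ for large $t$. The variable $tI(\hat{\bm Z},\hat{\bm E})=\bm Z'\Sigma^{-1}\bm Z/2+\sum_kE_k$ has the ${\rm Gamma}(K+d/2,1)$ distribution. Therefore
\begin{equation}\label{eq:outside}
\Pr(\mathcal E_t,\ \hat{\bm E}\notin U)=O\big(e^{-\{\kappa(\bm\omega)+\delta/2\}t}\big).
\end{equation}

\emph{Step 2: the thresholds near a minimizer.} Fix $(\bm z,\bm\xi)\in\mathcal M$. On $\{\hat{\bm E}\in U_{\bm\xi}\}$, write
\[
E_k=n\xi_k/\beta+\sqrt n\,\xi_kv_k,\quad\text{that is,}\quad\hat E_k=\xi_k(1+\beta v_k/\sqrt n),\qquad k\in A,
\]
and keep the variables $E_k$, $k\notin A$, unscaled. Then $|\beta v_k/\sqrt n|<1/3$. The domain of $(\bm v,\bm E_{A^c})$ increases to $\R^A\times[0,\infty)^{A^c}$ as $t\to\infty$. Below, ``uniformly'' refers to this domain, and ``pointwise'' means for fixed $(\bm v,\bm E_{A^c})$.

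By the choice of $\epsilon$, each $E_k$ with $k\in N_i^*$ exceeds each $E_{k'}$ with $k'\in N_i\setminus N_i^*$ by at least $\epsilon n/\beta$. Hence $L_i=\max_{k\in N_i^*}E_k+O(1)$ uniformly, for every $i$. For $i\in J$, the set $N_i^*$ is a singleton by Proposition~\ref{prop:structure}, so that $L_i=E_{k(i)}+\log B_{ik(i)}+o(1)$ uniformly.

Let $\psi(y)=(1+\beta y)^{-1/\beta}$. For $i\in\mathcal T$ and $k\in N_i^*$, we have $z_i=\omega_i^{1/(2\alpha)}\xi_k^{-1/\beta}$. Thus \eqref{eq:nui} and \eqref{eq:zeta} give
\begin{equation}\label{eq:zetaexp}
\zeta_i=\sqrt n\,z_i\,\psi\Big(\max_{k\in N_i^*}v_k/\sqrt n\Big)(1+r_i/n),\qquad i\in\mathcal T,
\end{equation}
where $r_i$ is uniformly bounded. For $i\in J$, we have more precisely the pointwise limit
\begin{equation}\label{eq:ri}
r_i\to\frac\tau{\omega_i}-\frac{\gamma/\beta+\log B_{ik(i)}}{\xi_{k(i)}}.
\end{equation}
Put $\tilde{\bm g}=\bm\zeta-\sqrt n\,\bm z$. By \eqref{eq:zetaexp}, $\tilde g_i\to g_i(\bm v)$ pointwise for $i\in\mathcal T$. For $i\notin\mathcal T$, the pointwise limit of $\zeta_i/\sqrt n$ is $\omega_i^{1/(2\alpha)}(\max_{k\in N_i}\xi_k)^{-1/\beta}<z_i$, so $\tilde g_i\to-\infty$.

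\emph{Step 3: integration over $\bm Z$.} The density of $\bm Z$ at $\sqrt n\,\bm z+\bm y$ equals its density at $\bm y$ times $\exp(-n\bm z'\bm\mu/2-\sqrt n\,\bm\mu'\bm y)$. Recall that $\bm\mu$ vanishes outside $J$. Integrating over $\bm y>\tilde{\bm g}$, with $\bm y_J=\tilde{\bm g}_J+\bm w/\sqrt n$, gives the exact identity
\[
\Pr(\mathcal E_t\mid\bm E)=n^{-|J|/2}\exp(-n\bm z'\bm\mu/2-\sqrt n\,\bm\mu_J'\tilde{\bm g}_J)\,G_n,
\]
where
\[
G_n=\int_{(0,\infty)^J}e^{-\bm\mu_J'\bm w}\varphi_J(\tilde{\bm g}_J+\bm w/\sqrt n)\Pr(\bm Z_{J^c}>\tilde{\bm g}_{J^c}\mid\bm Z_J=\tilde{\bm g}_J+\bm w/\sqrt n)\dd\bm w.
\]
Since $\bm\mu_J>\bm0$, we have $G_n\le\varphi_J(\bm0)\prod_{i\in J}\mu_i^{-1}$. The conditional law of $\bm Z_{J^c}$ is a nonsingular Gaussian law whose mean is linear in $\bm Z_J$. Dominated convergence and Step~2 therefore give, pointwise,
\begin{equation}\label{eq:Gn}
G_n\to\Big(\prod_{i\in J}\mu_i^{-1}\Big)\varphi_J\{\bm g_J(\bm v)\}\Pr\{Z_i>g_i(\bm v),\ i\in\mathcal T\setminus J\mid\bm Z_J=\bm g_J(\bm v)\}.
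\end{equation}

\emph{Step 4: integration over the shocks.} The change of variables in Step~2 has Jacobian $n^{|A|/2}\prod_{k\in A}\xi_k$. Moreover, $n\bm z'\bm\mu/2+n\sum_k\xi_k/\beta=\kappa(\bm\omega)t$. Hence
\begin{equation}\label{eq:local}
\Pr(\mathcal E_t,\ \hat{\bm E}\in U_{\bm\xi})=n^{-q/2}e^{-\kappa(\bm\omega)t}\Big(\prod_{k\in A}\xi_k\Big)\int e^{-S_n}G_n\,e^{-\sum_{k\notin A}E_k}\dd\bm v\dd\bm E_{A^c},
\end{equation}
where $S_n=\sqrt n\sum_{k\in A}\xi_kv_k+\sqrt n\,\bm\mu_J'\tilde{\bm g}_J$. By \eqref{eq:balance}, the sum of $z_i\mu_i$ over the $i\in J$ with $k(i)=k$ equals $\xi_k$. So \eqref{eq:zetaexp} gives
\[
S_n=\sum_{k\in A}n\xi_k\Big\{\psi\Big(\frac{v_k}{\sqrt n}\Big)-1+\frac{v_k}{\sqrt n}\Big\}+\sum_{i\in J}z_i\mu_i\,\psi\Big(\frac{v_{k(i)}}{\sqrt n}\Big)r_i.
\]
We have $\psi(0)=1$, $\psi'(0)=-1$ and $\psi''(0)=\beta+1$, and $\psi''$ is bounded away from zero on $|\beta y|\le1/3$. The first sum is therefore at least $c\|\bm v\|^2$ for some $c>0$, and the second is uniformly bounded. By \eqref{eq:ri} and $\sum_{i\in J}\lambda_i=|A|$, we have pointwise
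\[
S_n\to\frac{\beta+1}2\sum_{k\in A}\xi_kv_k^2+\tau\sum_{i\in J}\frac{z_i\mu_i}{\omega_i}-\frac{\gamma|A|}\beta-\sum_{i\in J}\lambda_i\log B_{ik(i)}.
\]
The integrand in \eqref{eq:local} is dominated by a multiple of $\exp(-c\|\bm v\|^2-\sum_{k\notin A}E_k)$. With \eqref{eq:Gn} and \eqref{eq:const}, we conclude that
\[
\Pr(\mathcal E_t,\ \hat{\bm E}\in U_{\bm\xi})\sim C(\bm z,\bm\xi)\,(2\alpha t)^{-q/2}e^{-\kappa(\bm\omega)t}.
\]
Summing over the finite set $\mathcal M$ and using \eqref{eq:outside} proves the first assertion of the theorem. It also shows that $\Pr(\hat{\bm E}\in U_{\bm\xi}\mid\mathcal E_t)\to C(\bm z,\bm\xi)/C_*$ for each minimizer with $q=q_*$. These limits sum to one and $\epsilon$ can be taken arbitrarily small, which proves the second assertion.
\end{proof}

\end{document}
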